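# DEFICIENCY OF TRANSFORMED STOCHASTIC APPROXIMATION PROCEDURES FOR ROUGH SYMMETRIC LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\theta$ be the root of a straight line of known slope, observed with independent errors of known density $g$. We study the procedures

$$X_n=X_{n-1}-h_n(Y_n),\qquad n=1,2,\dots, \tag{1}$$

where $Y_n$ is the observation at $X_{n-1}$ and the $h_n$ are arbitrary Borel transformations. Such a procedure is known to reach the Cramér–Rao bound in the limit. We determine its deficiency, the number of observations by which it falls behind that bound.

The density is assumed symmetric and log-concave, with Fisher information 1. Let $K(\sigma)$ be the information it loses by convolution with a normal law of variance $\sigma^2$. We assume that $g$ is rough, in the sense that $\kappa_n=nK(n^{-1/2})\to\infty$. We show that Pitman's estimator, which is minimax and uses the whole sample, has deficiency asymptotic to $\kappa_n$. Procedure (1) with a smoothed score has deficiency asymptotic to $\sum_{k\le n}\kappa_k/k$.

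Suppose in addition that $K$ varies regularly at 0 with index $2\alpha$, $0\le\alpha<1$. We prove that no Borel transformations improve this sum by a constant factor for all large $n$, uniformly on an interval of roots. In this sense the best procedure (1) loses $1/(1-\alpha)$ times as many observations as the best estimator. For double exponential errors the factor is 2, and the sign procedure, although optimal to first order, loses a further factor $\sqrt2$.

# CHAPTER 1

# INTRODUCTION AND SUMMARY

We are concerned with the procedures

$$X_n=X_{n-1}-h_n(Y_n),\qquad Y_n=f(X_{n-1}-\theta)+V_n, \tag{1.1}$$

where $f(0)=0$ and the errors $V_n$ are independent with density $g$. Abdelhamid (1971) and Anbar (1973) found that, among transformations $h_n=ah/n$, the asymptotic variance is least when $h$ is the score $\psi=-g'/g$. Abdelhamid observed that in the straight line case this variance is the Cramér–Rao bound. In particular Fabian's (1960) sign procedure, called procedure (F), is efficient for double exponential errors. Fabian (1973) obtained efficiency without knowledge of $g$.

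To first order, then, a procedure that remembers one number is as good as an estimator that remembers the sample. Three questions remain. How many observations does the procedure lose? Which transformations lose the fewest? How much of the loss is caused by the recursion?

Choose the units so that $f'(0)=1$ and the Fisher information of $g$ is 1. In the spirit of Hodges and Lehmann (1970), we call

$$D_n=n^2E(X_n-\theta)^2-n \tag{1.2}$$

the *deficiency*. When $D_n=o(n)$, the mean square error equals the Cramér–Rao bound for about $n-D_n$ observations.

For smooth densities, the loss of information by an estimator is governed by statistical curvature (Fisher (1925), Efron (1975)). Liu and Ihler (2014) showed that the same holds when estimators from separate samples are merged. The first order theory of transformations also covers densities with corners and densities that vanish at the ends of an interval, for which the curvature may be infinite. The deficiency can then be any power of $n$ between $n^0$ and $n^1$. This is the case treated here.

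Let $g$ be symmetric and log-concave. Let $\chi_\sigma$ be the score, and $1-K(\sigma)$ the Fisher information, of the convolution of $g$ with the normal law of variance $\sigma^2$. Put

$$\kappa_n=nK(n^{-1/2}),\qquad \Sigma_n=\sum_{k\le n}\kappa_k/k, \tag{1.3}$$

and assume $\kappa_n\to\infty$. In the straight line case we prove the following.

**(A)** Pitman's estimator has deficiency $D_n^P\sim\kappa_n$ (Theorem 5.1).

**(B)** The procedure with $h_n=n^{-1}\chi_{1/\sqrt n}$, which we call procedure (S), has deficiency $D_n\sim\Sigma_n$ (Theorem 3.3). That theorem also covers a class of unknown nonlinear $f$ with known slope at the root.

**(C)** If $K$ varies regularly with index $2\alpha<2$, then every sequence of Borel transformations satisfies $\limsup_n\sup_{\theta\in\Theta}D_n/\Sigma_n\ge1$ on every nondegenerate interval $\Theta$ (Theorem 5.2).

Under the condition in (C), the least deficiency of a recursive procedure is therefore

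$$\sum_{k\le n}\frac{D_k^P}{k}\ \sim\ \frac{D_n^P}{1-\alpha}. \tag{1.4}$$

The ratio depends on $g$ only through its exponent of roughness. We do not prove (C) for $\alpha=1$ or without regular variation. Also, (C) does not exclude a procedure that does well at selected stages by doing very badly at others.

Procedure (S) itself is not new. Its step is the posterior mean under a normal prior, as in the filter of Masreliez (1975). What we add is its exact deficiency and its optimality.

As for (A), first order efficiency of Pitman's (1939) estimator under finite information was treated by Port and Stone (1974). A loss of order $\sqrt n$ for the double exponential median goes back to Fisher (1925). Second order questions for this and related densities were studied by Akahira (1988) and by Sugiura and Naing (1989). The closest general result is that of Gupta, Lee, Price and Valiant (2022), who bound the leading term of the error by the information of a normally smoothed density. Result (A) identifies the amount of smoothing that gives the second term exactly. Compton and Valiant (2025) and Wang and Gao (2026) obtain rates for unknown symmetric log-concave densities, up to logarithmic or constant factors.

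The main difficulty in (C) is that an arbitrary transformation can use $X_n$ as a memory. After an unusual observation it may throw $X_n$ far from $\theta$, and later observations will reveal that it did so. We therefore consider a long block of steps at once, and show that such devices cannot recover the information lost in the block.

Chapter 2 contains inequalities for the smoothed score. Chapter 3 treats procedure (S), Chapter 4 the loss in a block, and Chapter 5 optimality. Chapter 6 compares the procedures for particular densities.

# CHAPTER 2

# PROPERTIES OF THE SMOOTHED SCORE

### 2.1 Basic Assumptions and Notations:

The variables $V,V_1,V_2,\dots$ are independent with a symmetric, log-concave density $g$. We assume that $g$ is absolutely continuous on the whole line and that $\int g'^2/g=1$. The score $\psi$ is odd and nondecreasing on $\{g>0\}$, and $V$ has exponentially small tails.

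Let $N$ be an independent standard normal variable, with density $\varphi$. For $\sigma>0$ let $g_\sigma$ be the density of $Y=V+\sigma N$, and put $\chi=\chi_\sigma=-g_\sigma'/g_\sigma$. Differentiation of the convolution gives the familiar formulas

$$\chi(Y)=E[\psi(V)\mid Y],\qquad \sigma\chi(Y)=E[N\mid Y],\qquad \sigma^2\chi'(Y)=1-\operatorname{Var}(N\mid Y). \tag{2.1.1}$$

Since $g_\sigma$ is symmetric and log-concave, $\chi$ is odd and $0\le\sigma^2\chi'\le1$. We put

$$K=K(\sigma)=1-E\chi(Y)^2=E(\psi(V)-\chi(Y))^2. \tag{2.1.2}$$

Fisher information decreases under convolution and is lower semicontinuous. Hence $K$ is nondecreasing and $K(0+)=0$.

We write $\|\cdot\|$ for the $L^2$ norm and $E[Z;\mathcal A]$ for $E[Z1_{\mathcal A}]$. The letters $C,c$ denote positive constants, and $\Pi(u)$ denotes a bound of the form $C(1+|u|)^C$. They may change from line to line, but do not depend on $\sigma\le1$ or on $n$.

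### 2.2 Assumption:

The density is *rough*: $K(\sigma)/\sigma^2\to\infty$ as $\sigma\to0$. This is assumed throughout. It gives $\kappa_n\to\infty$ and $\log n=o(\Sigma_n)$.

We say that $g$ has *exponent* $\alpha$ if $K(\lambda\sigma)/K(\sigma)\to\lambda^{2\alpha}$ as $\sigma\to0$, for every $\lambda>0$. If $0\le\alpha<1$, then $g$ is rough, and Karamata's theorem gives $\Sigma_n\sim\kappa_n/(1-\alpha)$. The existence of an exponent is assumed only where stated.

### 2.3 Lemma:

For $j=4,6,\dots$ and $0<\lambda\le1$,

$$E(\sigma\chi'(Y))^2\le K,\qquad E(\sigma\chi(Y))^j\le C_j\sigma^2K, \tag{2.3.1}$$

$$E[\psi(V)^2;\ \sigma|\psi(V)|>\lambda]\le CK/\lambda^2. \tag{2.3.2}$$

If $r\ge1$ and $\lambda\le1/r$, there is a symmetric interval $\mathcal G$, possibly empty or the whole line, with the following properties. For $y\in\mathcal G$ and $|u|\le r$ we have $g(y-\sigma u)>0$ and $\sigma|\psi(y-\sigma u)|\le\lambda$. Moreover

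$$\int_{\mathcal G^c}\sup_{|u|\le r}g(y-\sigma u)\,dy\le C\sigma^2K/\lambda^4. \tag{2.3.3}$$

**Proof:**

Given $Y=y$, the density of $N$ is proportional to $\varphi(u)g(y-\sigma u)$. Integration by parts gives $\operatorname{Cov}(N,N-\sigma\psi(V)\mid Y)=1$. By (2.1.1),

$$\sigma\chi'(Y)=-\operatorname{Cov}(N,\psi(V)\mid Y).$$

Since $\operatorname{Var}(N\mid Y)\le1$, the first bound follows from the Schwarz inequality.

Another integration by parts gives $E\chi^j=(j-1)E\chi^{j-2}\chi'$, all functions being evaluated at $Y$. For $j=4$ this yields the known inequality $E\chi^4\le9E\chi'^2$. For larger $j$ it yields $E(\sigma\chi)^j\le(j-1)E(\sigma\chi)^{j-2}$. This proves (2.3.1).

If $\sigma|\psi|>\lambda$, then $\psi^2\le4(\psi-\chi)^2+16\sigma^2\chi^4/\lambda^2$, as is seen by comparing $|\chi|$ with $|\psi|/2$. This proves (2.3.2).

Let $x=\sup\{v:g(v)>0,\ \sigma\psi(v)\le\lambda\}$ and $\mathcal G=\{y:|y|<x-r\sigma\}$. If $x=\infty$, there is nothing more to prove. Otherwise (2.3.2) gives

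$$g(x)=\int_x^\infty\psi g\le C\sigma K/\lambda^3,\qquad P(V>x)\le C\sigma^2K/\lambda^4.$$

Within distance $2r\sigma$ of $x$, the density is at most $e^2g(x)$. Thus the integral in (2.3.3) is at most $4e^2r\sigma g(x)+2P(V>x)$, which gives the bound. Q.E.D.

### 2.4 Lemma:

Define

$$a(u)=E(\chi(V+\sigma u)-\psi(V))^2,\qquad \Psi(u)=E\chi(V+\sigma u),\qquad Q(u)=E\chi(V+\sigma u)^2.$$

For all $u$ and $j=4,6,\dots$,

$$E(\sigma\chi'(V+\sigma u))^2+a(u)+|a'(u)|\le K\Pi(u), \tag{2.4.1}$$

$$E(\sigma\chi(V+\sigma u))^j\le\sigma^2K\Pi(u), \tag{2.4.2}$$

$$|Q(u)-1|+|Q'(u)|+|\Psi'(u)/\sigma-1|\le K\Pi(u). \tag{2.4.3}$$

Furthermore,

$$K(\lambda\sigma)\le(1+C(\lambda-1))K(\sigma),\qquad 1\le\lambda\le2. \tag{2.4.4}$$

**Proof:**

Take $r=1+|u|$ and $\lambda=1/r$ in Lemma 2.3. On $\mathcal G$ we have $g(y-\sigma u)\le Cg_\sigma(y)$, so (2.3.1) applies. Off $\mathcal G$ we use $\sigma\chi'\le1/\sigma$ and (2.3.3). This bounds the first term of (2.4.1), and hence the square of the derivative of $\sqrt a$. Since $Ea(N)=K$, we have $a\le2K$ somewhere in $[-1,1]$. The rest of (2.4.1) follows.

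By (2.3.1), the bound (2.4.2) holds at some $u_0\in[-1,1]$. The difference $\sigma\chi(V+\sigma u)-\sigma\chi(V+\sigma u_0)$ is at most $|u-u_0|$ in absolute value and has second moment at most $\sigma^2K\Pi(u)$. Thus (2.4.2) holds for every $u$.

Now evaluate $\chi,\chi'$ at $V+\sigma u$ and $\psi$ at $V$. Differentiating first $\chi^2$ and then the density, we get $Q''=2\sigma^2E[\chi\chi'\psi]$. Also

$$\|\sigma^2\chi\chi'\|^2\le E[\sigma^2\chi^2\chi']\le\|\sigma\chi^2\|\,\|\sigma\chi'\|\le K\Pi(u).$$

Writing $\psi=\chi+(\psi-\chi)$, we obtain $|Q''|\le K\Pi(u)$. The function $Q$ is even and $EQ(N)=1-K$, so the bounds on $Q$ follow. The bound on $\Psi'$ follows from

$$\Psi'(u)=\sigma E[\chi\psi]=\tfrac12\sigma(Q(u)+1-a(u)). \tag{2.4.5}$$

Finally, conditional expectation is the best predictor, so $K(\lambda\sigma)\le Ea(\lambda N)$. Together with (2.4.1), this proves (2.4.4). Q.E.D.

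The next lemma shows that the tails of $N$ contribute little to $K$.

### 2.5 Lemma:

For every $\epsilon>0$ there is $r$ such that, for all $\sigma\le1$,

$$\int\min_{t}\int_{-r}^{r}(\psi(y-\sigma u)-t)^2\varphi(u)g(y-\sigma u)\,du\,dy\ge(1-\epsilon)K.$$

**Proof:**

Let $\vartheta=\vartheta(N)$, where $\vartheta(u)=\min\{1,(r-|u|)_+\}$, and let $\xi=\psi(V)-\chi(Y)$. The left side is at least $E\xi^2\vartheta^2-EH$, where

$$H=(E[\xi\vartheta^2\mid Y])^2/E[\vartheta^2\mid Y],\qquad 0/0=0.$$

By (2.4.1), $E\xi^2(1-\vartheta^2)/K\to0$ as $r\to\infty$, uniformly in $\sigma$.

If $|\sigma\chi(Y)|\le r-3$, Chebyshev's inequality gives $E[\vartheta^2\mid Y]\ge3/4$. Since $E[\xi\mid Y]=0$, we then have $H\le\frac43E[\xi^2(1-\vartheta^2)\mid Y]$.

For every $Y$, conditional integration by parts gives

$$\sigma E[\xi\vartheta^2\mid Y]=E[\vartheta\{(N-\sigma\chi(Y))\vartheta-2\vartheta'\}\mid Y],$$

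and hence $H\le9/\sigma^2$. The event $|\sigma\chi(Y)|>r-3$ has probability at most $C\sigma^2K/(r-3)^4$. Thus $EH/K\to0$ uniformly as $r\to\infty$. Q.E.D.

# CHAPTER 3

# DEFICIENCY OF THE SMOOTHED PROCEDURE

### 3.1 Procedure (S):

At step $n$ put $\sigma=n^{-1/2}$ and use $h_n=\sigma^2\chi_\sigma$ in (1.1). We write $e_n=X_n-\theta$. In this chapter $f$ is a Borel function satisfying

$$f(x)=x+f_2x^2+O(|x|^3)\quad(x\to0),\qquad 0<c_1\le f(x)/x\le c_2<2\quad(x\ne0). \tag{3.1.1}$$

All statements are uniform for $e_0$ in a bounded set.

### 3.2 Lemma:

For every even $p$, $Ee_n^p=O(n^{-p/2})$.

**Proof:**

Let a bar denote truncation to $[-\gamma,\gamma]$, with $\gamma$ so large that $E[\bar\psi(V)\psi(V)]>0.9$. The function $\mu(x)=E\bar\chi(V+x)$ is odd and nondecreasing, and $\mu'(x)=E[\bar\chi(V+x)\psi(V)]$.

The convex functions $-\log g_\sigma$ converge to $-\log g$ on $\{g>0\}$. Hence $\chi_\sigma(v+x)\to\psi(v)$ for almost every such $v$ as $\sigma,x\to0$. Thus $\mu'\ge0.9$ on a fixed neighborhood of 0 when $\sigma$ is small. By (3.1.1) there is $\lambda>0$ such that, for large $n$,

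$$\operatorname{sign}(x)\,\mu(f(x))\ge0.8\min\{|x|,1/\lambda\}. \tag{3.2.1}$$

Put $z=-\sigma^2\chi(V)$. By (2.1.1), the variable $\sigma|\chi(V)|\le|E[N\mid Y]|+|N|$ has sub-Gaussian tails, uniformly in $\sigma$. Separating the event $|z|>1$ and using Lemma 2.4, we get

$$E[z^j\exp(t|z|)]\le C_{j,t}\,\sigma^{j+2},\qquad j=2,4,\dots,\quad t>0. \tag{3.2.2}$$

Condition on $e_{n-1}=x\ge0$; the case $x<0$ is treated in the same way. Then $e_n=x+z-B$, where

$$B=\sigma^2\{\chi(V+f(x))-\chi(V)\}\in[0,c_2x].$$

Define $\bar B$ in the same way with $\bar\chi$, and put $w=z-\bar B$. Then

$$0\le\bar B\le\min\{B,2\gamma\sigma^2\},\qquad Ew=-\sigma^2\mu(f(x)).$$

We have $z-(c_2-1)x\le e_n\le x+w$. Distinguishing whether $(2-c_2)x\ge2|z|+\bar B$ or not, we obtain

$$|e_n|\le\max\{|x+w|,\ C(|z|+\sigma^2)\}.$$

Let $F(x)=\sinh^p(\lambda x)$. By (3.2.2), $EF(e_n)\le EF(x+w)+C\sigma^{p+2}$. Since $\tanh t\le\min(t,1)$, (3.2.1) gives

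$$F'(x)Ew\le-0.8p\sigma^2F(x).$$

For the Taylor remainder, use $F''\le C(F+F^{1-2/p})$ and

$$|\sinh(s+t)|\le\exp(|t|)(|\sinh s|+|t|).$$

By (3.2.2), its expectation is at most $C(\sigma^4F(x)+\sigma^4F(x)^{1-2/p}+\sigma^{p+2})$. Young's inequality now gives, unconditionally and for large $n$,

$$EF(e_n)\le(1-0.7p/n)EF(e_{n-1})+Cn^{-1-p/2}.$$

The expectations at the initial steps are finite, because $|e_n|\le|e_{n-1}|+|z|$. Since $0.7p>p/2$, induction gives $EF(e_n)=O(n^{-p/2})$. Q.E.D.

### 3.3 Theorem:

Suppose (3.1.1) holds, and either $f_2=0$ or $(\log n)^3=o(\Sigma_n)$. Then procedure (S) has deficiency $D_n\sim\Sigma_n$.

The second alternative holds whenever $g$ has an exponent $\alpha<1$.

**Proof:**

We first prove asymptotic normality. Let $R_n=ne_n+\sum_{k\le n}\psi(V_k)$ and $U_n=\sqrt n\,e_{n-1}$. Then

$$R_n-R_{n-1}=e_{n-1}-\chi(V_n+f(e_{n-1}))+\psi(V_n).$$

Given the past, this has variance at most $K\Pi(U_n)$ and mean at most $(\sigma^2+\sigma K)\Pi(U_n)$ in absolute value, by Lemma 2.4. Lemma 3.2 therefore gives

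$$\|R_n\|\le C\Big(\sqrt{\Sigma_n}+\log n+\sum_{k\le n}k^{-1/2}K(k^{-1/2})\Big). \tag{3.3.1}$$

This is $o(\sqrt n)$, so $U_n$ converges in law to $N$. By the Schwarz inequality it is also $O(\sqrt{\Sigma_n\log n})$.

Next define $\omega_\sigma$ by

$$K\omega_\sigma(u)=Q(u)-1-2u(\Psi(u)/\sigma-u).$$

Lemma 2.4 gives $|\omega_\sigma|+|\omega_\sigma'|\le\Pi$. From (2.1.1), $EQ(N)=E[N\Psi(N)]/\sigma=1-K$, so $E\omega_\sigma(N)=1$. Asymptotic normality and Lemma 3.2 imply $E\omega_\sigma(U_n)\to1$.

Given $e_{n-1}=x=\sigma u$, the expectation of $e_n^2$ is

$$x^2-2\sigma^2x\Psi(f(x)/\sigma)+\sigma^4Q(f(x)/\sigma).$$

Since $f(x)/\sigma=u+O(\sigma u^2)$, this equals

$$(1-2\sigma^2)x^2+\sigma^4\{1+K\omega_\sigma(u)-2f_2\sigma u^3+O((\sigma^2+\sigma K)\Pi(u))\}.$$

Take expectations, multiply by $n(n-1)$, and sum. The terms $n(n-1)Ee_n^2$ telescope. Using $\sigma^2=o(K)$, we obtain

$$D_n=(1+o(1))\Sigma_n+O\Big(|f_2|\sum_{k\le n}k^{-1/2}|EU_k^3|\Big). \tag{3.3.2}$$

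For $k\ge2$, the variable $U_k$ is within $C\|R_{k-1}\|/\sqrt k$ in $L^2$ of a symmetric variable. It can therefore be coupled with a copy of $-U_k$ at no more than twice that distance. Fourth moments are bounded, so $|EU_k^3|\le C\|R_{k-1}\|/\sqrt k$. The last term of (3.3.2) is thus $O(|f_2|\sqrt{\Sigma_n}(\log n)^{3/2})$, which is $o(\Sigma_n)$. Q.E.D.

# CHAPTER 4

# LOSS OF INFORMATION IN A BLOCK OF OBSERVATIONS

### 4.1 Notations:

Let $n\to\infty$, $m/n\to b\in(0,1)$, $\sigma=n^{-1/2}$ and $\kappa=\kappa_n=nK$. Let $U$ be independent of $V_1,\dots,V_m$. Suppose that its density $q_n$ converges locally uniformly to the normal density with mean 0 and variance $1/(1-b)$.

Put $y_i=\sigma U+V_i$, and let $\eta=\eta_n(y_1,\dots,y_m)$ be any Borel function. Define

$$Z(u)=m\sigma u+\sum_{i\le m}\psi(y_i-\sigma u),\qquad W=Z(U)-\sqrt n\,\eta.$$

In the application, $\sigma U$ is the error before the block and $\sigma(U-\eta)$ is the error after it.

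### 4.2 Theorem:

(i) We have $EW^2\ge(b-o(1))\kappa$.

(ii) Suppose that $g$ has an exponent $\alpha>0$ and that $EW^2=O(\kappa)$. Let $\delta_-,\delta_+$ be Borel functions, depending on $n$, with $\int_{-r}^r\delta_\pm^2=O(\kappa)$ for every fixed $r$. Then

$$E\{W+\delta_-(U)-\delta_+(U-\eta)\}^2\ge(b-o(1))\kappa. \tag{4.2.1}$$

**Proof:**

We prove both parts together. Fix $\epsilon>0$ and then a large $A$. Constants may depend on $A$ and $b$. In (ii), also fix a large $B>A$. In (i), put $\delta_\pm=0$ and $B=\infty$. Write $d(u)=\delta_-(u)-\delta_+(u-\eta)$.

*Step 1. Ordinary observations.* Take $\mathcal G$ from Lemma 2.3 with $r=2A$ and $\lambda=K^{1/8}$. Then

$$m\int_{\mathcal G^c}\sup_{|u|\le2A}g(y-\sigma u)\,dy=O(\sqrt K)\to0. \tag{4.2.2}$$

Uniformly for $y\in\mathcal G$ and $|u|\le2A$, we have $\sigma\psi(y-\sigma u)\to0$ and $g(y-\sigma u)/g(y)\to1$. Let $\nu$ be the law of $V$ conditioned on $\mathcal G$. The symbol $E_\nu$ refers to independent observations from $\nu$.

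For $|u|,|u'|\le2A$ put $\zeta(y)=\psi(y-\sigma u)-\psi(y-\sigma u')$. Insert $\chi_\tau(y-\sigma u)$ between the two terms, where $\tau=\sigma|u-u'|$. Lemma 2.4, at scale $\tau$, gives

$$E_\nu\zeta^2\le CK(\sigma|u-u'|)\le CK. \tag{4.2.3}$$

We claim that, uniformly for $|u|\le2A$,

$$E_\nu\psi(y-\sigma u)=-\sigma u+o(\sigma\sqrt K). \tag{4.2.4}$$

By symmetry $E_\nu\chi=0$, so we may replace the integrand by $\xi=\psi(y-\sigma u)-\chi(y)$, whose norm is $O(\sqrt K)$. By (4.2.3), in $L^2(\nu)$,

$$\frac{g(y)}{g(y-\sigma u)}=\exp\Big(-\sigma\int_0^u\psi(y-\sigma s)\,ds\Big)=1-\sigma u\psi(y-\sigma u)+o(\sigma).$$

It is therefore enough to integrate $\xi\{1-\sigma u\psi(y-\sigma u)\}g(y-\sigma u)$ over $\mathcal G$. By (2.4.3) and (2.4.5), its integral over the whole line is

$$-\Psi(u)-u(\sigma-\Psi'(u))=-\sigma u+O(\sigma K).$$

Its integral over $\mathcal G^c$ is $o(\sigma\sqrt K)$, by the Schwarz inequality, (4.2.2) and $E\psi(V)^2<\infty$. This proves (4.2.4).

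With $\tilde\zeta=\zeta-E_\nu\zeta$, it follows that

$$Z(u)-Z(u')=\sum_i\tilde\zeta(y_i)+o(\sqrt\kappa), \tag{4.2.5}$$

where the error is uniform and not random.

Since $\psi$ is monotone, $\zeta$ has constant sign. Thus (4.2.4) gives $E_\nu|\zeta|=O(\sigma)=o(\sqrt K)$. Splitting at a large fixed value of $|\psi|$ and using (4.2.3), we conclude that

$$E_\nu|\tilde\zeta\psi|=o(\sqrt K). \tag{4.2.6}$$

*Step 2. Separation of $Z$ from the likelihood.* Let

$$L(u)=\prod_i\frac{g(y_i-\sigma u)}{g(y_i)},\qquad S=\sigma\sum_i\psi(y_i),\qquad \ell(u)=\log L(u)-uS+bu^2/2.$$

For independent observations from $g$, local asymptotic normality states that $S$ converges in law to $S_0\sim N(0,b)$ and that $\ell(u)\to0$ in probability for each $u$ (van der Vaart (1998), Theorem 7.2 and Example 7.8). By (4.2.2), the same holds under $\nu$.

Let $\mathcal E$ be the event that $|S|\le A/2$ and $|\ell(u_j)|\le\epsilon'$ at all points $u_j$ of a finite grid in $[-2A,2A]$. The function $\log L$ is concave, with derivative $\sigma Z(u)-mu/n$. Hence a sufficiently fine grid and a sufficiently small $\epsilon'$ ensure that on $\mathcal E$, for $|u|\le A$ and large $n$,

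$$q_n(u)L(u)\ge(1-\epsilon)w_S(u),\qquad |Z(u)|\le C\sqrt n, \tag{4.2.7}$$

where $w_s(u)=\sqrt{1-b}\,\exp(s^2/2)\varphi(u-s)$.

Up to a constant, a fixed linear combination of $S$ and the $\ell(u_j)$ has the form $\sum_k x(y_k)$. Here $\sup_{\mathcal G}|x|\to0$, and $x=t\sigma\psi+o(\sigma)$ in $L^2(\nu)$ for some fixed $t$. By (4.2.6), $E_\nu[\tilde\zeta e^{ix}]=o(\sigma\sqrt K)$. Expanding the sums and using independence, we get

$$E_\nu\Big[e^{i\sum x}\sum\tilde\zeta\Big]=o(\sqrt\kappa), \tag{4.2.8}$$

$$E_\nu\Big[e^{i\sum x}\Big(\sum\tilde\zeta\Big)^2\Big]=mE_\nu\tilde\zeta^2\;E_\nu e^{i\sum x}+o(\kappa). \tag{4.2.9}$$

In (4.2.9), the off-diagonal terms total $m^2o(\sigma^2K)=o(\kappa)$.

Apply Lévy's continuity theorem to (4.2.9), along subsequences on which $mE_\nu\tilde\zeta^2/\kappa$ converges. The set defining $\mathcal E$ is a continuity set of the limit law. Hence, for every continuous $F$,

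$$E_\nu[(Z(u)-Z(u'))^2F(S);\mathcal E]=mE_\nu\zeta^2\;E[F(S_0);|S_0|\le A/2]+o(\kappa). \tag{4.2.10}$$

*Step 3. The main terms.* For a weight $w\ge0$ define

$$\mathcal V(F;w)=\min_t\int(F(u)-t)^2w(u)\,du=\frac{\iint(F(u)-F(u'))^2w(u)w(u')\,du\,du'}{2\int w},$$

with all integrals over $[-A,A]$, and with value 0 if $\int w=0$. This quantity is increasing and homogeneous in $w$. The left side of (4.2.1) is at least

$$\int\mathcal V\Big(Z+d;\ q_n\prod_ig(y_i-\sigma\,\cdot)\Big)\,dy_1\cdots dy_m.$$

Retain only the samples with $|\eta|\le B$ and with at most one coordinate outside $\mathcal G$. By (4.2.2) and (4.2.7), we obtain the lower bound $(1-\epsilon-o(1))(I_0+I_1)$, where

$$I_0=E_\nu[\mathcal V(Z+d;w_S);\ \mathcal E,|\eta|\le B],$$

$$I_1=\sum_{i\le m}\int_{\mathcal G^c}E_\nu[\mathcal V(Z+d;w_Sg(y_i-\sigma\,\cdot));\ \mathcal E,|\eta|\le B]\,dy_i.$$

In the $i$-th term of $I_1$, the objects $E_\nu$, $S$ and $\mathcal E$ refer to the other $m-1$ observations.

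Define $I_0^*$ and $I_1^*$ by removing the restriction on $\eta$ and replacing $Z+d$ by $Z$ in $I_0$ and by $\psi(y_i-\sigma\,\cdot)$ in $I_1$. Put

$$k_s(y)=\mathcal V(\psi(y-\sigma\,\cdot);w_sg(y-\sigma\,\cdot)).$$

By (4.2.10) and dominated convergence in $(u,u')$,

$$I_0^*=mE\Big[\int_{\mathcal G}k_{S_0}(y)\,dy;\ |S_0|\le A/2\Big]+o(\kappa).$$

The same formula holds for $I_1^*$, with $\mathcal G^c$ in place of $\mathcal G$. Indeed, the functions $s\mapsto K^{-1}\int_{\mathcal G^c}k_s$ are bounded on $[-A/2,A/2]$ by (2.4.1). They are equicontinuous because $w_s/w_{s'}\to1$ uniformly on $[-A,A]$ as $s-s'\to0$.

For large $A$ and $|s|\le A/2$, Lemma 2.5 and a translation give

$$\int k_s(y)\,dy\ge(1-\epsilon)\sqrt{1-b}\,\exp(s^2/2)K.$$

Since $E[\sqrt{1-b}\exp(S_0^2/2)]=1$, a sufficiently large $A$ yields

$$I_0^*+I_1^*\ge(1-2\epsilon)mK-o(\kappa). \tag{4.2.11}$$

*Step 4. Large displacements.* This step concerns (ii) only. We bound the contribution of $|\eta|>B$ to $I_0^*+I_1^*$.

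In $I_0^*$ we have $|Z|\le C\sqrt n$, so $|\eta|>B$ implies $|W|\ge B\sqrt n/2$. By (4.2.7), this contribution is at most $CB^{-2}EW^2$.

In $I_1^*$, the same lower bound on $|W|$ holds wherever $|\psi(y_i-\sigma u)|\le\sqrt{Bn}$. At such points $\psi^2\le4W^2/B$. By (2.3.2), the remaining points contribute at most

$$CmE[\psi(V)^2;|\psi(V)|>\sqrt{Bn}]\le CmK(\sigma/\sqrt B).$$

The total contribution is thus at most $C(B^{-1}+B^{-\alpha}+o(1))\kappa$, with $C$ independent of $B$.

*Step 5. The remaining terms in $I_1$.* Write $Z=\psi(y_i-\sigma\,\cdot)+Z_1$. When $|\eta|\le B$, we have $\int_{-A}^Ad^2\le C_B\kappa$. By (4.2.3) and (4.2.5),

$$E_\nu\int_{-A}^A(Z_1(u)-Z_1(0))^2\,du=O(\kappa).$$

Use the inequality

$$\mathcal V(F+H;w)\ge(1-\epsilon)\mathcal V(F;w)-\epsilon^{-1}\int H^2w$$

with $H=Z_1-Z_1(0)+d$. By (4.2.2), the subtracted terms total $o(\kappa)$. Thus $I_1$ is at least $1-\epsilon$ times the part of $I_1^*$ with $|\eta|\le B$, less $o(\kappa)$. Letting $\epsilon\to0$ proves (i), where $I_0=I_0^*$.

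*Step 6. The cross term in $I_0$.* Let $\bar Z$ be the mean of $Z$ on $[-A,A]$ with weight $w_S$, and put

$$H(u)=(Z(u)-\bar Z)w_S(u)1\{|u|\le A,\ |S|\le A/2\}.$$

On $\mathcal E$ we have $\mathcal V(Z+d;w_S)\ge\mathcal V(Z;w_S)+2\int Hd$. It remains to prove

$$E_\nu\Big[\int Hd;\ \mathcal E,|\eta|\le B\Big]=o(\kappa). \tag{4.2.12}$$

By (4.2.3) and (4.2.5), $E_\nu\int H^2=O(\kappa)$. For fixed $0<t\le1$ they also give, uniformly in $|s|\le t$,

$$E_\nu\int(H(u+s)-H(u))^2\,du\le C(t+t^{2\alpha}+o(1))\kappa.$$

Replace $\delta_\pm$ by their moving averages over intervals of radius $t$. This changes the left side of (4.2.12) by at most $C_B(t+t^{2\alpha}+o(1))^{1/2}\kappa$. As $t$ is arbitrary, we may assume that the functions $\delta_\pm/\sqrt\kappa$ are uniformly bounded and equicontinuous on bounded sets.

Next, $\sigma Z(u)-S=\sigma(Z(u)-Z(0))$ tends to 0 in mean square under $\nu$. Also $E(\sigma W)^2\to0$, and $q_nL$ is bounded below on $\mathcal E$ for $|u|\le A$. Hence $(\eta-S)1_{\mathcal E}\to0$ in $\nu$-probability.

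By the Schwarz inequality, we may therefore replace $\eta$ by $S$ in (4.2.12), and the event by $\{|S|\le A/2\}$. What results has the form

$$\sqrt\kappa\iint E_\nu[(Z(u)-Z(u'))F_{n,u,u'}(S)]\,du\,du'.$$

The functions $F_{n,u,u'}$ are uniformly bounded and equicontinuous on $[-A/2,A/2]$, and vanish outside it. For large $n$, they can be approximated to any given accuracy, in $L^2$ of the law of $S$, by members of a fixed finite set of trigonometric polynomials. Thus (4.2.5) and (4.2.8) prove (4.2.12).

Combine (4.2.11) with Steps 4 to 6. Let $n\to\infty$, then $B\to\infty$, and finally $\epsilon\to0$. Q.E.D.

# CHAPTER 5

# OPTIMAL ESTIMATORS AND OPTIMAL TRANSFORMATIONS

In this chapter $f(x)=x$. Whatever levels are used, the numbers $X_{i-1}-Y_i=\theta-V_i$ form a location sample from $g$. Pitman's estimator has the least mean square error among translation equivariant estimators, and is minimax. We denote its deficiency by $D_n^P$.

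### 5.1 Theorem:

We have $D_n^P\sim\kappa_n$.

**Proof:**

By symmetry we may write the sample as $\theta+V_i$. Let $\varepsilon(V_1,\dots,V_n)$ be the error of an equivariant estimator of finite risk. Given the differences of the $V_i$, integration by parts along the diagonal gives $E[\varepsilon\sum\psi(V_i)]=1$. Hence

$$n^2E\varepsilon^2-n=E\Big(n\varepsilon-\sum_{i\le n}\psi(V_i)\Big)^2. \tag{5.1.1}$$

*Lower bound.* Consider a sample of size $m$. In §4.1 take $n=\lceil m/b\rceil$ and let $U$ be normal with variance $1/(1-b)$. By equivariance,

$$\sum_{i\le m}\psi(V_i)-m\varepsilon(V_1,\dots,V_m)=Z(U)-m\varepsilon(y_1,\dots,y_m).$$

Theorem 4.2(i) gives $D_m^P\ge(1-o(1))mK(n^{-1/2})$. Let $b\to1$ and use (2.4.4).

*Upper bound.* We use the familiar device of a one-step estimator with leave-one-out preliminary estimates. Choose an odd, smooth function $\phi$ of compact support, with $E\phi'(V)=1$ and $s^2=E\phi(V)^2\in[1,1+\epsilon]$. This is possible by approximating $\psi$ in $L^2$. For $n-1$ numbers with mean $\bar v$, put

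$$M(v_1,\dots,v_{n-1})=\bar v+\frac1{n-1}\sum_j\phi(v_j-\bar v).$$

This statistic is equivariant, and its partial derivatives are bounded by $C/n$. When it is evaluated at the errors, $\sqrt nM$ has bounded moments of all orders and converges in law to $sN$.

Let $M_i$ be its value on the errors other than $V_i$. Put $\sigma=n^{-1/2}$, $U_i=-M_i/\sigma$, and

$$\varepsilon=\frac1n\sum_i\{M_i+\chi(V_i-M_i)\}.$$

This defines an equivariant estimator. With $\xi(u,v)=\chi(v+\sigma u)-\psi(v)-\Psi(u)$,

$$n\varepsilon-\sum_i\psi(V_i)=\sum_i\xi(U_i,V_i)+\sum_i(\Psi(U_i)-\sigma U_i).$$

The second sum has norm $O(n\sigma K)=o(\sqrt{\kappa_n})$. In the square of the first sum, the diagonal terms contribute at most

$$nEa(U_1)=(1+O(\epsilon)+o(1))\kappa_n,$$

by (2.4.1) and $Ea(N)=K$.

For the other terms, let $U_0=-M(0,V_3,\dots,V_n)/\sigma$. Then $|U_1-U_0|\le C\sigma|V_2|$ and $|U_2-U_0|\le C\sigma|V_1|$. Since $E\xi(u,V)=0$ for every $u$,

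$$E[\xi(U_1,V_1)\xi(U_2,V_2)]=E\Big[\int_{U_0}^{U_1}\partial_u\xi(u,V_1)\,du\int_{U_0}^{U_2}\partial_u\xi(u',V_2)\,du'\Big]. \tag{5.1.2}$$

As $\chi'\ge0$, we have $E|\partial_u\xi|\le2\Psi'(u)\le\sigma\Pi(u)$. Also $E(\partial_u\xi)^2\le K\Pi(u)$. Combining these bounds with the exponential tails of $V$, we get

$$E[|\partial_u\xi(u,V)|;\ |V|\ge x]\le(\sigma\sqrt K)^{1/2}\,\Pi(u)\exp(-cx).$$

In (5.1.2), the integrand contributes only when $C\sigma|V_2|\ge|u-U_0|$ and $C\sigma|V_1|\ge|u'-U_0|$. Condition on $U_0$ and use the independence of $V_1$ and $V_2$. The absolute value of (5.1.2) is then at most

$$C\sigma\sqrt K\iint E[\Pi(U_0+t)\Pi(U_0+t')]\exp\{-c(|t|+|t'|)/\sigma\}\,dt\,dt'=O(\sigma^3\sqrt K).$$

All off-diagonal terms together are $O(\sqrt{\kappa_n})=o(\kappa_n)$. Apply (5.1.1) and let $\epsilon\to0$. Q.E.D.

### 5.2 Theorem:

Let $g$ have exponent $\alpha\in[0,1)$, and let the $h_n$ in (1.1) be arbitrary Borel functions. Suppose that $e_0=X_0-\theta$ is independent of the errors and has an absolutely continuous density $\pi$ with finite Fisher information $J$. If $D_n=O(\Sigma_n)$, then

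$$\liminf_{n\to\infty}D_n/\Sigma_n\ge1.$$

Consequently, for every procedure (1.1) with fixed $X_0$, and every nondegenerate interval $\Theta$,

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}D_n/\Sigma_n\ge1. \tag{5.2.1}$$

**Proof:**

Put $T_n=\pi'(e_0)/\pi(e_0)+\sum_{i\le n}\psi(V_i)$ and $R_n=ne_n+T_n$.

By induction, $e_n-e_0$ is a function of the variables $z_i=e_0+V_i$. The joint density of $(e_0,z_1,\dots,z_n)$ is $\pi(e_0)\prod g(z_i-e_0)$, whose logarithmic derivative in $e_0$ is $T_n$. Thus

$$E\phi'(e_n)=-E[\phi(e_n)T_n]$$

for smooth $\phi$ of compact support. It follows that $e_n$ has an absolutely continuous density with logarithmic derivative $E[T_n\mid e_n]$. It also follows that $E[e_nT_n]=-1$ whenever $Ee_n^2<\infty$. We obtain the identity behind the van Trees inequality (cf. Gill and Levit (1995)):

$$ER_n^2=D_n+J=O(\kappa_n). \tag{5.2.2}$$

Let $\delta_n=E[R_n\mid e_n]$, and let $p_n$ be the density of $\sqrt n\,e_n$. Then

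$$\int(p_n'(u)/p_n(u)+u)^2p_n(u)\,du=E\delta_n^2/n\to0.$$

Hence the derivative of $\sqrt{p_n(u)}\exp(u^2/4)$ tends to 0 in $L^2$ on bounded intervals. The $p_n$ have bounded second moments, so

$$p_n\to\varphi\quad\text{locally uniformly}. \tag{5.2.3}$$

Let $k=n-m$, with $m/n\to b\in(0,1)$, and put $U=\sqrt n\,e_k$. The displacement $e_k-e_n$ is a function of $e_k+V_{k+1},\dots,e_k+V_n$; call it $\sigma\eta$. By (5.2.3) we are in the situation of §4.1, and $W=R_n-R_k$.

If $\alpha=0$, Theorem 4.2(i) and (5.2.2) give

$$\|R_n\|\ge\|W\|-\|R_k\|\ge(\sqrt b-C\sqrt{1-b}-o(1))\sqrt{\kappa_n},$$

with $C$ independent of $b$. Letting $b\to1$ proves the assertion, since $\Sigma_n\sim\kappa_n$.

Now suppose $\alpha>0$. The information lost by stage $n$ is

$$\Lambda_n=E(T_n-E[T_n\mid e_n])^2=E(R_n-\delta_n)^2\le D_n+J.$$

The variable $R_k-\delta_k$ has conditional mean 0 given $e_k,V_{k+1},\dots,V_n$. The variable $W+\delta_k-\delta_n$ is a function of these. Therefore

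$$\Lambda_n-\Lambda_k=E(W+\delta_k-\delta_n)^2.$$

Here $\delta_k$ is a function of $U$, and $\delta_n$ is a function of $U-\eta$. By (5.2.2) and (5.2.3), all conditions of Theorem 4.2(ii) hold. Thus

$$\Lambda_n-\Lambda_k\ge(b-o(1))\kappa_n.$$

Apply this to any fixed number of successive blocks with ends $n_j=\lfloor n(1-b)^j\rfloor$. Since $\kappa_{n_j}/\kappa_n\to(1-b)^{j(1-\alpha)}$, letting the number of blocks increase gives

$$\liminf_n\frac{D_n}{\kappa_n}\ge\frac b{1-(1-b)^{1-\alpha}}.$$

As $b\to0$, the right side tends to $1/(1-\alpha)$. This proves the first assertion.

If (5.2.1) failed, averaging over a density on $\Theta$ with finite Fisher information would contradict that assertion. Q.E.D.

Theorems 3.3, 5.1 and 5.2 together establish (1.4), and show that procedure (S) attains it.

### 5.3 Effect of taking several observations at each stage:

Abdelhamid (1971, §4.10) found that averaging a fixed number of transformed observations at each stage has no first order effect in the Robbins–Monro situation. Under the conditions on $g$ in Theorem 5.2, grouping cannot improve the deficiency either.

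Suppose that each step is an arbitrary Borel function of the observations of its stage. Let $n$ count observations, and suppose that a stage ending at $n$ contains $o(n)$ of them. Then Theorem 5.2 holds as $n$ runs through the ends of stages. In its proof, one only moves each $n_j$ to the nearest end of a stage, which does not change the limiting ratios.

# CHAPTER 6

# COMPARISON OF THE PROCEDURES

The exponent of a given density can be read from the formula

$$K(\sigma)=\int\min_t\int(\psi(y-\sigma u)-t)^2\varphi(u)g(y-\sigma u)\,du\,dy. \tag{6.1}$$

The change of scale that makes the information 1 does not affect the exponent.

### 6.1 Example:

Let $g(v)$ be proportional to $\exp(-|v|^p)$, with $1\le p<3/2$. Put $y=\sigma x$ in (6.1). The minimum, divided by $\sigma^{2p-2}$, has a positive pointwise limit and is bounded by $C(1+|x|)^{2p-4}$. Dominated convergence gives $K(\sigma)\sim C\sigma^{2p-1}$. Hence $\alpha=p-1/2$.

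### 6.2 Example:

Let $g(v)$ be proportional to $(1-v^2)_+^\beta$, with $1<\beta<3$. Put $1-|y|=\sigma x$. The minimum in (6.1), divided by $\sigma^{\beta-2}$, has a positive pointwise limit and is bounded by $C(1+|x|)^{\beta-4}$. Thus $K(\sigma)\sim C\sigma^{\beta-1}$, and $\alpha=(\beta-1)/2$. Every exponent in $(0,1)$ occurs.

**TABLE I**

| Error density, up to scale | Order of both deficiencies | Limit of the ratio of (S) to Pitman |
|---|---|---|
| $\exp(-\lvert v\rvert^p)$, $1\le p<3/2$ | $n^{3/2-p}$ | $2/(3-2p)$ |
| $(1-v^2)_+^\beta$, $1<\beta<3$ | $n^{(3-\beta)/2}$ | $2/(3-\beta)$ |

### 6.3 Result: (Double exponential errors)

Let $g(v)=\frac12\exp(-|v|)$ and $f(x)=x$. Procedure (F) has $h_n=n^{-1}\operatorname{sign}$. The deficiencies have the limits shown in Table II.

**TABLE II**

| Method | $\lim D_n/\sqrt n$ |
|---|---|
| Pitman's estimator | $2/\sqrt\pi\approx1.13$ |
| Procedure (S) | $4/\sqrt\pi\approx2.26$ |
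| Procedure (F) | $4\sqrt{2/\pi}\approx3.19$ |

**Proof:**

Here $\psi=\operatorname{sign}$ and the information is 1. With $\Phi$ the standard normal distribution function, the calculation in Example 6.1 gives

$$K(\sigma)\sim\frac\sigma2\int4\Phi(x)(1-\Phi(x))\,dx=\frac{2\sigma}{\sqrt\pi}.$$

The first two rows follow from Theorems 5.1 and 3.3.

For procedure (F), the steps have size $1/n$, and

$$E\operatorname{sign}(V+x)=\operatorname{sign}(x)(1-\exp(-|x|)).$$

The Taylor argument of Lemma 3.2 applies directly, with $w$ equal to the step. Thus $\sqrt n\,e_n$ has bounded moments of all orders. The increments of $ne_n+\sum_{k\le n}\operatorname{sign}V_k$ have conditional mean $O(e_{n-1}^2)$ and conditional variance $O(|e_{n-1}|)$. Hence $\sqrt n\,e_n$ converges in law to $N$.

Expanding the exponential, we obtain

$$Ee_n^2=(1-2/n)Ee_{n-1}^2+n^{-2}\{1+n^{-1/2}(E|N|^3+o(1))\}.$$

Summation as in Theorem 3.3 gives $D_n\sim2E|N|^3\sqrt n=4\sqrt{2n/\pi}$. Q.E.D.

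In this case $\chi_\sigma(\sigma x)\to2\Phi(x)-1$. Procedure (S) thus gains its factor $\sqrt2$ by rounding off the jump of the sign function over a distance equal to the current standard error.
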